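# In the Real RAM Model, Packing LPs are Hard to Solve Accurately If and Only If Linear Equations are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing or covering linear program with $N$ non-zeros can be solved to relative error $\epsilon$ in time $\widetilde O(N/\epsilon)$. Kyng, Wang and Zhang showed that lowering the exponent of $1/\epsilon$ to $0.165$ would improve on Conjugate Gradient. We ask whether linear equations are the only obstacle to lowering this exponent. For randomized algorithms in the Real RAM model, we prove that they are.

Our first main result is a converse to their theorem. Suppose that $n\times n$ linear systems with condition number $\kappa$ and three non-zeros per row and column can be solved in time $n^{1+o(1)}\kappa^{1-\delta}$ per digit of accuracy. Then every packing or covering LP, whatever its width and sparsity pattern, can be solved in time $N^{1+o(1)}/\epsilon^{1-\delta/1000}$. This reduction uses unit-cost arithmetic on numbers with polynomially many bits, and we do not claim it in bit-cost models.

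Our second result is a reduction in the other direction that loses nothing in the exponent. Hence, in this model, the $1/\epsilon$ in the running time for packing LPs can be polynomially improved if and only if the $\kappa$ in the running time of Conjugate Gradient on these systems can.

## 1 Introduction

A packing LP and its dual covering LP have the form

$$\max_{x\ge0}\{c^\top x: Ax\le b\},\qquad \min_{y\ge0}\{b^\top y: A^\top y\ge c\},$$

where $A,b,c$ are non-negative. Let $N$ be their total number of non-zeros, and let $\mathrm{OPT}$ be the common optimal value, assumed finite and positive. Solving either LP to error $\epsilon$ means finding a feasible point whose value is within a factor $1\pm\epsilon$ of $\mathrm{OPT}$.

Luby and Nisan [LN93] gave the first solver running in time $\widetilde O(N/\epsilon^{O(1)})$. The best known exponent is $1$ [AZO19, WRM16], and it has not moved in a decade. Kyng, Wang and Zhang [KWZ20] proposed linear equations as the reason. Conjugate Gradient [HS52] solves a system with $N$ non-zeros and condition number $\kappa$ in time $O(N\kappa)$ per digit. They showed, in the Real RAM model, that an $\widetilde O(N/\epsilon^{0.165})$ packing solver would beat this bound.

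That theorem leaves two questions. Is the hardness of linear equations *necessary* for packing LPs to be hard, or do inequalities bring a difficulty of their own? And is it *sufficient* to rule out every exponent below $1$?

**Our results.** We show that it is both necessary and sufficient for the exponent $1$ to be optimal. Call a square matrix *3-sparse* if each row and column has at most three non-zeros. All algorithms may be randomized.

**Theorem 1.1.** *[Informal Statement] In the Real RAM model, if 3-sparse linear systems can be solved in time $n^{1+o(1)}\kappa^{1-\delta}$ per digit, then all packing and covering LPs can be solved in time $N^{1+o(1)}/\epsilon^{1-\delta/1000}$.*

**Theorem 1.2.** *[Informal Statement] In the Real RAM model, if packing LPs or covering LPs can be solved in time $N^{1+o(1)}/\epsilon^{\alpha}$, where $\alpha>0$, then 3-sparse linear systems can be solved in time $n^{1+o(1)}\kappa^{\alpha}$ per digit.*

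**Our reductions.** Theorem 1.1 is the main one. The assumed solver may be only slightly faster than Conjugate Gradient. So the condition numbers of all the systems we give it may sum to only $\widetilde O(1/\epsilon)$, and all other work must be polynomially less than $N/\epsilon$.

We take $\widetilde O(1/(\epsilon L))$ entropic proximal steps of length $L=\epsilon^{-1/1000}$. Each step is a nonlinear system, which a simple iteration solves in $\mathrm{poly}(L)$ passes over $A$. In most steps the iterates move little, and all but $N/\mathrm{poly}(L)$ coordinates behave almost linearly. However, the exceptional coordinates are not known in advance, and each may trigger the next through a dense linear response.

We therefore run the iteration without writing down its iterates. We keep only short sketches of them, which reveal the exceptional coordinates as they appear. Afterwards, one linear system of condition number $\widetilde O(L)$ recovers a geometrically weighted average of the iterates.

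For Theorem 1.2, we first solve a linear system with one LP of accuracy about $1/\kappa$, given entrywise bounds on the solution. Iterative refinement then needs such bounds on the error. We obtain them from Gaussian masking and hypercontractivity.

**Discussion of our reductions.** We update the sketches by storing many numbers in one real (Lemma 2.3). This uses no floor function, but it does use unit-cost arithmetic on long numbers. Whether Theorem 1.1 holds in a bit-cost model remains open. We have not optimized the constant $1000$, and we do not show that the two optimal exponents are equal when they are below $1$.

### 1.1 Previous Works

The closest work is [KWZ20]. Section 5 reuses its way of making coefficients non-negative and its use of iterative refinement. Bafna and Vyas [BV21] gave evidence for the hardness of approximately solving linear equations, by a reduction from computing rank.

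Diakonikolas and Kornowski [DK26] showed that deterministic packing solvers that access $A$ only through matrix-vector products need $\widetilde\Theta(1/\epsilon)$ of them. Dereziński, Epperly and Meyer [DEM26] proved a lower bound linear in $\kappa$ for linear systems in that access model. These bounds do not constrain algorithms that read the matrix. Kelner [Kel26] solves polynomially conditioned sparse systems in $\widetilde O(n^2)$ bit operations, which does not improve on $n\kappa$ when $\kappa\le n$.

Interior point methods reduce an LP to $\widetilde O(\sqrt{\operatorname{rank}A})$ linear systems [LS14], a count that depends on the dimension. Linearizing proximal steps appears in [MS12], and proximal steps with small movement underlie the matrix-game algorithms of [KOS26].

We also use the following known ideas:

- the entropic proximal method [Eck93, Nem04];
- lazy updates and sketches inside LP solvers [CLS19, BLSS20];
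- medians of bucket sums [CM05];
- binary segmentation [Pan84];
- perturbing outputs so that randomness can be reused [SZ99].

### 1.2 Organization of the Remaining Paper

Section 2 fixes notation and collects four tools. Section 3 states the results formally. Section 4 reduces packing and covering LPs to linear equations, and Section 5 gives the reverse reduction.

## 2 Preliminaries

### 2.1 Notations

Our Real RAM performs $+,-,\times,\div$ and comparisons on reals at unit cost, and can draw uniform and Gaussian reals. "With high probability" means with failure probability $N^{-C}$ for any desired constant $C$. The notation $\widetilde O$ hides factors polylogarithmic in $N/\epsilon$.

Products, functions and inequalities of vectors are entrywise, and $|S|$ is the entrywise absolute value of a matrix $S$. For non-negative vectors, define

$$\mathrm{KL}(z\|z')=\sum_k\Big(z_k\ln\frac{z_k}{z'_k}-z_k+z'_k\Big),\qquad \Delta(z,z')=\sum_k\big(\sqrt{z_k}-\sqrt{z'_k}\big)^2 .$$

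### 2.2 Tools

**Fact 2.1.** *We have $\Delta(z,z')\le \mathrm{KL}(z\|z')$. For a non-negative matrix $P$, we have $(\sqrt{Pz}-\sqrt{Pz'})^2\le P(\sqrt z-\sqrt{z'})^2$.*

The first part follows from $\ln t\ge1-1/t$ at $t=\sqrt{z_k/z_k'}$. The second is the triangle inequality.

**Claim 2.2.** *Let $x,y,y'\ge0$. If $Ax\le\beta$, and $A^\top y\le t$ on the support of $x$, then*

$$\sum_{j:(A^\top y')_j\ge4t}x_j(A^\top y')_j\le4\beta\,\Delta(y,y').$$

*Proof.* For each contributing $j$ we have $(A^\top y')_j\le4(\sqrt{A^\top y'}-\sqrt{A^\top y})_j^2$. Apply Fact 2.1 and sum against $x$. ∎

**Lemma 2.3.** *Let $T$ be a linear map with $m$ outputs, given by a circuit of size $s$ made of additions and scalar multiplications. After $O(s+m+\beta)$ preprocessing, we can compute $Ta$ in time $O(\mathrm{nnz}(a)+m\beta)$, provided its entries are multiples of $2^{-\beta}$ of magnitude below $2^\beta$.*

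*Proof.* Put $\pi_i=2^{(2\beta+1)(i-1)}$, and compute $T^\top\pi$ by running the circuit backwards. In base $2^{2\beta+1}$, the integer $2^\beta\langle T^\top\pi,a\rangle+2^{2\beta}\sum_i\pi_i$ has digits $2^\beta((Ta)_i+2^\beta)$. Read its bits from the top by comparing with, and subtracting, decreasing powers of two. ∎

A *sketch* consists of $O(\log N)$ independent uniformly random partitions of $[N]$ into $\lceil N/B\rceil$ buckets of size at most $B$, where $2\le B\le N$. For a vector $f$, let $\hat f_k$ be the median of the sums of $f$ over the buckets containing $k$.

**Lemma 2.4.** *If $f$ is fixed and all but $N/B^3$ of its entries have magnitude at most $\eta$, then $\|\hat f-f\|_\infty\le B\eta$ with high probability.*

*Proof.* In each partition, $k$ shares its bucket with another large entry with probability at most $B^{-2}$. Apply a Chernoff bound and a union bound. ∎

## 3 Linear Equation Hardness Assumptions and Consequences

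**Definition 3.1.** For a constant $\alpha\ge0$, consider the following statements about Real RAM algorithms that succeed with high probability.

- $\mathrm{LE}(\alpha)$: given an invertible 3-sparse $n\times n$ matrix $G$, a bound $\kappa\ge\sigma_{\max}(G)/\sigma_{\min}(G)$, a vector $b$ and $\epsilon\le1/2$, one can find $x$ with $\|Gx-b\|_2\le\epsilon\|b\|_2$ in time $n^{1+o(1)}\kappa^\alpha\log(1/\epsilon)$.
- $\mathrm{PACK}(\alpha)$: every packing LP can be solved to error $\epsilon$ in time $N^{1+o(1)}\cdot\widetilde O(\epsilon^{-\alpha})$.
- $\mathrm{COVER}(\alpha)$: the same holds for covering LPs.

All three hold for $\alpha=1$.

**Theorem 3.1. (LPs to Linear Equations)** *Let $L=\epsilon^{-1/1000}$. On the Real RAM, with high probability, any packing LP and its dual can be solved to error $\epsilon$ in time $\widetilde O(N/(\epsilon L))$ plus $\widetilde O(1/(\epsilon L))$ calls to a linear equation solver. Each call has a 3-sparse matrix of dimension $\widetilde O(N)$ and condition number $\widetilde O(L)$, and asks for accuracy $N^{-O(1)}$.*

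*In particular, for $0<\delta\le1$, $\mathrm{LE}(1-\delta)$ implies $\mathrm{PACK}(1-\delta/1000)$ and $\mathrm{COVER}(1-\delta/1000)$.*

**Theorem 3.2. (Linear Equations to LPs)** *For $\alpha>0$, each of $\mathrm{PACK}(\alpha)$ and $\mathrm{COVER}(\alpha)$ implies $\mathrm{LE}(\alpha)$.*

**Corollary 3.3.** *If one of $\mathrm{LE}$, $\mathrm{PACK}$ and $\mathrm{COVER}$ holds with an exponent below $1$, then each of them holds with an exponent below $1$.*

## 4 Reducing Packing LPs to Linear Equations

**Normalization.** Remove trivial rows and columns, and scale so that $b=c=\mathbf 1$. Using a constant-accuracy solver [LN93], scale $A$ so that $\mathrm{OPT}\in[1,2]$.

Let $n_i$ be the number of non-zeros in row $i$, and put $\lambda_j=1+\sum_in_iA_{ij}/N$. Divide column $j$ and $c_j$ by $\lambda_j$. This multiplies $x_j$ by $\lambda_j$ and leaves the dual solutions unchanged. Now $c\le\mathbf 1$, and all row and column sums of $A$ are at most $N$. Feasible points have $\ell_1$ norm at most $3$, because in the old variables $\sum_j\lambda_jx_j=\mathbf 1^\top x+\sum_in_i(Ax)_i/N$.

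If $\epsilon<N^{-10}$, round the input to $O(\log(1/\epsilon))$ bits and run [Kar84], which takes time $\widetilde O(N^5)\le\widetilde O(\epsilon^{-1/2})$. Otherwise, round $A$ down to multiples of $N^{-20}$. This costs a relative error $O(N^{-20})$. It leaves $\mathrm{OPT}\in[1,3]$, and $\|x\|_1\le4$ for all feasible $x$.

Round $L$ down to a power of two. If $L<\log^2N$, the known $\widetilde O(N/\epsilon)$ solvers suffice. So assume that $L\ge\log^2N$ and that $N$ is large. Set

$$h=L^{-21},\quad Q=L^{22},\quad H=L^{46},\quad B=L^{66},\quad \theta=L^{-95},\quad \tau=L^{-760},\quad \zeta=N^{-20},\quad \ell=\ln(1/\zeta).$$

A quantity is *negligible* if it can be made at most $N^{-C}$ for any constant $C$. Examples are $e^{-L/20}\mathrm{poly}(N)$, the error of rounding to $O(\log N)$ bits, and the error of evaluating $\exp$, $\ln$ and square roots in polylogarithmic time. We omit negligible additive terms from inequalities.

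Write $z=(x,y)$, so that a *coordinate* is a column or a row of $A$. Put

$$S=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad s=(-c,\mathbf 1),\qquad \phi(z)=|S|z=(A^\top y,\,Ax).$$

### 4.1 The Outer Loop

We take $K=\Theta(\ell/(\epsilon L))$ *steps*, grouped into *windows* of $Q$ steps. A step starts from an *anchor* $z^a=(p,q)>0$ and produces a point $z^\circ=(x^\circ,y^\circ)$. The next anchor is $z^\circ+\zeta\mathbf 1$, plus independent noise uniform in $[0,\zeta^2]$ in each coordinate. The first anchor is formed in this way from $z^\circ=0$.

The first anchor of a window is its *reference* $z^r=(p^r,q^r)$. Let $V$ consist of all rows, and of the columns with $(A^\top q^r)_j\le H$. In a given step, all rows are *awake*, and a column is awake if it lies in $V$ and $(A^\top q)_j\le L^2$. The other columns are *asleep*.

We write points as $z=e^w$, with $w=-\infty$ on sleeping columns. Define

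$$g(w)=w-\ln z^a+L(Sz+s)\tag{4.1}$$

on awake coordinates, and $g(w)=0$ elsewhere. The point $z^\circ=e^{w^\circ}$ is the root of $g$. The root exists and is unique: eliminating $y$ gives the optimality condition of the strictly convex, coercive function $\sum_iq_ie^{L((Ax)_i-1)}-Lc^\top x+\mathrm{KL}(x\|p)$. The step's *movement* $\mathrm{mv}$ is $\mathrm{KL}(z^\circ\|z^a)$, summed over awake coordinates.

**Lemma 4.1.** *The total movement, and all the norms $\|z^a\|_1$ and $\|z^\circ\|_1$, are $O(\ell)$. From the average $(\bar x,\bar y)$ of the points $z^\circ$, we can solve both LPs to error $\epsilon/2$ in time $\widetilde O(N)$.*

*Proof.* We argue by induction on the steps, so earlier anchors are at most $e^\ell$.

A sleeping column has $p_j\le\zeta+2\zeta^2$. Indeed, suppose it was awake in the previous step. Then $(A^\top q)_j>L^2$, so by (4.1) its previous value was at most $e^{\ell-L(L^2-2)}$. The triangle inequality for $\sqrt\Delta$ now gives

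$$\Delta(z^\circ,z^r)\le2Q\cdot(\text{movement so far in this window})+16Q^2N\zeta.\tag{4.2}$$

Fix $z^*=(x^*,y^*)\ge0$ with $Ax^*\le2$ and $\|y^*\|_1\le4$, and put

$$R(z)=x^{*\top}(c-A^\top y)+y^{*\top}(Ax-\mathbf 1)+\mathbf 1^\top y-c^\top x.$$

On awake coordinates,

$$\langle w^\circ-\ln z^a,\,z^*-z^\circ\rangle=\mathrm{KL}(z^*\|z^a)-\mathrm{KL}(z^*\|z^\circ)-\mathrm{mv}.$$

By (4.1), the left side equals $LR(z^\circ)-L\sum_{j\text{ asleep}}x^*_j(c-A^\top y^\circ)_j$. Only columns with $(A^\top y^\circ)_j\le1$ contribute positively to this sum. Claim 2.2, with $y'=q$ and with $y'=q^r$, bounds the sum by $8\,\mathrm{mv}/L^2+8\Delta(z^\circ,z^r)/H$.

Forming the next anchor raises the divergence from $z^*$ by $O(N\zeta)$. Initially that divergence is $O(\ell)$. Summing over any initial sequence of steps and using (4.2), we get

$$L\sum R(z^\circ)+\tfrac12\sum\mathrm{mv}+\mathrm{KL}(z^*\|\text{next anchor})=O(\ell).\tag{4.3}$$

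If $z^*$ is an optimal pair, then $R\ge0$. With Fact 2.1, this proves the first assertion.

Let $\nu=\max_i(A\bar x-\mathbf 1)_i^+$. Let $\mathrm{RES}$ be the optimum of the LP pair with $c$ replaced by $(c-A^\top\bar y)^+$. Since $R$ is affine, (4.3) gives $R(\bar x,\bar y)\le\epsilon/2$. Maximizing over $z^*$,

$$\mathrm{OPT}\le\mathbf 1^\top\bar y+2\,\mathrm{RES}\le c^\top\bar x-4\nu+\epsilon/2\le\mathrm{OPT}+\epsilon/2.$$

So $\bar x/(1+\nu)$ solves the packing LP. Adding a 2-approximate residual cover to $\bar y$ solves the covering LP. ∎

All anchors thus lie in $[e^{-\ell},e^\ell]$, and (4.1) gives

$$Ax^\circ\le2,\qquad Ap\le3,\qquad x^\circ_j\ge e^{-L}\ \Longrightarrow\ (A^\top y^\circ)_j\le3.\tag{4.4}$$

Define the window's *slopes* as follows. If $z^r_k\ge\theta/N$, then $D_k$ is $z^r_k$ rounded down to a multiple of $2^{-\lceil20\log_2N\rceil}$. Otherwise $D_k=0$. We also take the rounding of $A$ above to be on this dyadic grid. By (4.4), applied to the preceding step,

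$$|S|D\le4\ \text{ on the support of }D,\qquad |S|D\le H\ \text{ on }V,\tag{4.5}$$

and $D$ is supported in $V$.

### 4.2 The Inner Iteration

Fix a step. From now on, vectors and $S$ are restricted to $V$. For $w=(u,v)$ and $z=e^w$, write $\phi=\phi(z)=(a,r)$ and $\phi^\circ=\phi(z^\circ)$, and put

$$\Phi(w)=\mathrm{KL}(z^\circ\|z),\qquad Z=z+D+\mathbf 1/N.$$

The *excess* of $w$ is the largest of $0$ and the quantities

$$-v_i-3L,\qquad r_i-12v_i-40L,\qquad u_j+a_j/L^3-\ell-1,$$

taken over awake coordinates. Both $\Phi$ and the excess are convex in $w$.

Call $w$ *tame* if its excess is at most $1$ and $\Phi(w)\le\ell^2$. The anchor, restricted to awake coordinates, is tame with excess $0$ and $\Phi=\mathrm{mv}$. A tame point has $w\le\ell$ and $r\le50L$, and it has $a_j\le2L^4$ wherever $u_j\ge-L$. Hence, if each of $z$ and $z'$ is tame or equals $z^\circ$, Claim 2.2 gives

$$\sum_{j:(A^\top y')_j\ge8L^4}x_j(A^\top y')_j\le200L\,\Delta(y,y').\tag{4.6}$$

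We analyze an iteration that reads $z+e$ in place of $z$.

**Lemma 4.2.** *Let $w$ be tame, let $|e|\le Z/(L^2H)$, and put $w^+=w-h(g(w)+LSe)$. The excess of $w^+$ is at most that of $w$, and*

$$\Phi(w^+)\le(1-h/2)\,\Phi(w)+O(hL^2H)\,\mathcal E,\qquad\text{where}\quad \mathcal E=\sum_k(H+\phi_k+\phi_k^\circ)\frac{e_k^2}{Z_k}.$$

*Proof.* Put $\psi=LSe$. By (4.5), $|\psi|\le(\phi+H+1)/(LH)\le(1+\phi)/2$.

*The excess.* By (4.1),

$$u^+\le(1-h)u+h\ln p+h(2L-La/2),$$

$$h(Lr/2-2L)\le v^+-(1-h)v-h\ln q\le2hLr.$$

The AM–GM inequality then gives $r^+\le(1+3hL)\max(r,3)$. On awake columns it gives $a^+\le(1+200hL^2)\max(a,L^2)$. We check the three quantities in turn.

1. We have $-v^+\le(1-h)(-v)+3hL$.
2. If $r_i\ge12$, then $v_i^+-v_i\ge hLr_i/4$, so $r_i-12v_i$ does not increase. Otherwise $r_i^+-12v_i^+\le13+12(3L+1)\le40L$.
3. If $a_j\ge L^2$, then $2L-La_j/2+a_j/L^3+200a_j/L\le0$, and so $u_j^++a_j^+/L^3\le(1-h)(u_j+a_j/L^3)+h\ell$. Otherwise $u_j^++a_j^+/L^3\le\ell+2hL+2/L\le\ell+1$.

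*The potential.* On awake coordinates, $g=g(w)=w-w^\circ+LS(z-z^\circ)$. Since $S$ is skew-symmetric, $\langle g,z-z^\circ\rangle=\langle w-w^\circ,z-z^\circ\rangle\ge\Phi$. With $t=g+\psi$,

$$\Phi(w^+)-\Phi(w)=-h\langle t,z-z^\circ\rangle+\sum_kz_k(e^{-ht_k}-1+ht_k).$$

The terms of the last sum with $w_k<-L$ are negligible. The others have $\phi_k\le2L^4$ and $|g_k|\le3L^5$, so each is at most $2h^2z_k(g_k^2+\psi_k^2)$. For these $k$,

$$|g_k|\le3L^5\big(\min(1,|w_k-w_k^\circ|)+L\min(1,|\phi_k-\phi_k^\circ|)\big).$$

Here $z_k\min(1,|w_k-w_k^\circ|)^2\le7(\sqrt{z_k}-\sqrt{z_k^\circ})^2$, and $\min(1,|\phi_k-\phi^\circ_k|)\le4L^2|\sqrt{\phi_k}-\sqrt{\phi_k^\circ}|$. By Fact 2.1 and (4.6),

$$\sum_kz_k\big(\sqrt{\phi_k}-\sqrt{\phi_k^\circ}\big)^2\le\sum_k\phi_k\big(\sqrt{z_k}-\sqrt{z_k^\circ}\big)^2=O(L^4)\,\Phi.$$

So the terms $2h^2z_kg_k^2$ sum to $O(h^2L^{20})\Phi=O(h/L)\Phi$.

It remains to bound the terms involving $\psi$. If $\phi_k\le H$, then $(|S|Z)_k\le3H$, and Cauchy–Schwarz gives $\psi_k^2\le3L^2H\,(|S|(e^2/Z))_k$. Hence

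$$X:=\sum_{\phi_k\le H}(z_k+z_k^\circ)\psi_k^2\le3L^2H\,\mathcal E,\qquad \sum_{\phi_k\le H}|\psi_k||z_k-z_k^\circ|\le\sqrt{2X\Phi}\le\Phi/8+4X.$$

If $\phi_k>H$, then $k$ is a column and $|\psi_k|\le3a_k/(LH)$. By (4.6), these columns contribute at most $\Phi/8$ to $|\langle\psi,z-z^\circ\rangle|$. Adding the bounds proves the lemma. ∎

With $e=0$, running $Q$ iterations from the anchor makes $\Phi$ negligible. We call this the *slow method*. It takes time $\widetilde O(NQ)$.

### 4.3 Simulating the Inner Iteration with One Linear Solve

For $i=1,2,3,4$, define the *zones* of coordinate $k$ by

$$I_k(i)=\begin{cases}[\ln z_k^r-i\theta,\ \ln z_k^r+i\theta]&\text{if }D_k>0,\\ [-\infty,\ \ln(\theta/N)+i\theta]&\text{if }D_k=0.\end{cases}$$

Inside a zone, the exponential is close to a line of slope $D_k$. Outside $I_k(1)$, the values $z_k$ and $z_k^r$ differ by a factor of at least $e^\theta$, and the larger is at least $\theta/N$. So

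$$w_k\notin I_k(1)\quad\Longrightarrow\quad z_k+z_k^r+1/N=O(\theta^{-3})\big(\sqrt{z_k}-\sqrt{z_k^r}\big)^2.\tag{4.7}$$

A *round* starts from a point $w^0$, with $g^0=g(w^0)$. It has $Q$ independent sketches, one for each time $t=0,\dots,Q-1$. It implicitly runs the recurrence

$$d^0=0,\qquad f^t=S(Dd^t+\sigma^t),\qquad d^{t+1}=(1-h)d^t-h(g^0+Lf^t),\tag{4.8}$$

where the $\sigma^t$ are sparse corrections. The round keeps a list of coordinates. Initially it lists each $k$ with $w^0_k\notin I_k(1)$ or $w_k^0-g_k^0\notin I_k(2)$. At time $t$ it does the following.

1. For each listed $k$, compute $\hat d^t_k$ from the last equation of (4.8), using the estimates $\hat f_k^0,\dots,\hat f_k^{t-1}$.
2. Call a listed $k$ *active* if $w_k^0\notin I_k(1)$ or $w_k^0+\hat d_k^t\notin I_k(2)$. For active $k$, set $\sigma_k^t=e^{w_k^0+\hat d_k^t}-e^{w_k^0}-D_k\hat d_k^t$. Set the other entries of $\sigma^t$ to zero.
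3. Compute the bucket sums of $f^t$ under sketch $t$. Add to the list all members of each bucket whose sum exceeds $\theta/L$ in magnitude.

Finally, put $\gamma=h/20$, $\mu=1+\gamma/((1-\gamma)h)$ and $\bar\sigma=\sum_{t<Q}\gamma(1-\gamma)^t\sigma^t$. Solve

$$\mu\bar d+LS(D\bar d)=-(g^0+LS\bar\sigma)\tag{4.9}$$

to negligible error, and output $w^0+\bar d$.

To implement item 3, consider the linear map from $(g^0,\sigma^0,\dots,\sigma^{Q-1})$ to all bucket sums at all times. It depends only on the window and the sketches. It has a circuit of size $\widetilde O(NQ)$, and it has $\widetilde O(QN/B)$ outputs. With its inputs rounded to $O(\log N)$ bits, the outputs have $\widetilde O(Q)$ bits.

We preprocess this map by Lemma 2.3, in time $\widetilde O(NQ)$. During the round we add the contribution of $g^0$, and then that of each $\sigma^t$, to running totals. The sums for time $t$ are complete once $\sigma^t$ has been added. This costs $\widetilde O(N+Q^3N/B)=\widetilde O(N)$, plus the number of non-zeros in the $\sigma^t$.

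**Lemma 4.3.** *Suppose that $\Delta(z^\circ,z^r)\le\tau$, that $w^0$ is tame with $\Phi(w^0)\le\tau$, and that the sketches are independent of $w^0$ and the anchors. Put $\Pi=\Phi(w^0)+N^{-300}$. With high probability, the round takes time $\widetilde O(N)$ apart from preprocessing and solving (4.9), and its output has $\Phi\le\Pi/2$ and excess at most that of $w^0$, up to a negligible term.*

*Proof.* Put $w^t=w^0+d^t$, $z^t=e^{w^t}$ and $e^t=Dd^t+\sigma^t-(z^t-z^0)$. Then (4.8) reads $w^{t+1}=w^t-h(g(w^t)+LSe^t)$.

Let $\eta=C\sqrt{HB^3\Pi}$ for a large constant $C$, and let $\omega=LB\eta$. Then $\omega\le\theta$. We show by induction on $t$ that:

- $w^t$ is tame and $\Phi(w^t)\le\Pi$;
- all but $N/B^3$ entries of $f^t$ have magnitude at most $\eta$;
- $\|\hat f^t-f^t\|_\infty\le B\eta$.

Assume the first statement up to time $t$, and the other two before time $t$. Then $|\hat d^t-d^t|\le\omega$ on the list, $\Delta(z^t,z^0)\le4\Pi$, and $\Delta(z^t,z^r)=O(\tau)$. Below, $Z$, $\phi$ and $\mathcal E$ refer to time $t$.

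*Inactive coordinates.* If $k$ is not listed, all its earlier values of $f$ have magnitude at most $2\theta/L$. So $w_k^t$ is within $2\theta$ of the segment from $w_k^0$ to $w_k^0-g_k^0$. If $k$ is listed but inactive, then $w_k^t\in I_k(3)$. In both cases $w_k^0,w_k^t\in I_k(4)$.

If $D_k>0$, the mean value theorem gives $|e_k^t|=O(\theta)|z_k^t-z_k^0|$. If $D_k=0$, then $|e_k^t|=|z_k^t-z_k^0|$, and both values are $O(\theta/N)$. Either way,

$$|e_k^t|=O(\theta)Z_k,\qquad (e_k^t)^2/Z_k=O(\theta)\big(\sqrt{z_k^t}-\sqrt{z_k^0}\big)^2.$$

Using (4.6) for the columns where $\phi_k$ or $\phi^\circ_k$ exceeds $H$, these coordinates contribute $O(H\theta)\Pi$ to $\mathcal E$.

*Active coordinates.* Here $|e_k^t|\le2\omega Z_k$. One of $w_k^0,w_k^t$ lies outside $I_k(1)$, and $w_k^t\in I_k(1)$ implies $z_k^t\le2(z_k^r+1/N)$. So by (4.7), the values $Z_k$ sum to $O(\theta^{-3}\tau)$ over active $k$.

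The terms $\phi_kZ_k$ with $\phi_k\ge4H$ sum to $O(L\tau)$. This follows from (4.6) for the part $z^t$ of $Z$, and from Claim 2.2 with $y=q^r$ for the part $D+\mathbf 1/N$. The same holds for $\phi^\circ$. Altogether,

$$\mathcal E=O(H\theta)\Pi+O(H\theta^{-3}\tau\omega^2)=O(L^{-49})\,\Pi.$$

Also $|e^t|=O(\theta)Z\le Z/(L^2H)$. Since $L^2H=L^{48}$, Lemma 4.2 shows that $w^{t+1}$ is tame and

$$\Phi(w^{t+1})\le(1-h/2)\Phi(w^t)+h\Pi/20\le\Pi.\tag{4.10}$$

*The sketch.* We have $f^t=S(z^t-z^0)+Se^t$. The column sums of $|S|$ are at most $N$, so

$$\sum_k\big(\sqrt{\phi(z)_k}-\sqrt{\phi(z')_k}\big)^2\le N\Delta(z,z'),\qquad \sum_k\big(|S|((e^t)^2/Z)\big)_k\le N\Pi.$$

Recall that $\phi(z^r)\le H$ on $V$. By Markov's inequality, all but $N/B^3$ coordinates have the following two properties:

- $\phi(z^t)_k$ and $\phi(z^0)_k$ are at most $4H$;
- $(\sqrt{\phi(z^t)_k}-\sqrt{\phi(z^0)_k})^2$ and $(|S|((e^t)^2/Z))_k$ are $O(B^3\Pi)$.

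On these coordinates, Cauchy–Schwarz gives $|f_k^t|\le\eta$. The vector $f^t$ depends only on earlier sketches, so Lemma 2.4 applies to sketch $t$. This completes the induction.

*Running time.* We have $w^0-g^0=w^\circ+LS(z^\circ-z^0)$. By (4.7) and the counting argument just given, the initial list has $O(N/B^3)$ entries. A bucket with no large entry of $f^t$ has sum at most $B\eta\le\theta/L$ in magnitude. So the list never exceeds $\widetilde O(QN/B^2)$ entries, and each entry costs $\widetilde O(Q)$ time in total.

*The output.* Average (4.8) with weights $\gamma(1-\gamma)^t$. All vectors involved are polynomially bounded, and $(1-\gamma)^Q$ is negligible. So the weighted average of the $d^t$ satisfies (4.9) up to a negligible error. The inverse of that system has polynomially bounded norm, as the next proof shows. Thus the output is negligibly far from the weighted average of the $w^t$.

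By (4.10), $\Phi(w^t)\le(1-h/2)^t\Pi+\Pi/10$, and the weighted average of these bounds is at most $\Pi/5$. Convexity of $\Phi$ and of the excess finishes the proof. ∎

**Lemma 4.4.** *In time $\widetilde O(N)$, system (4.9) reduces to a 3-sparse system of dimension $\widetilde O(N)$ and condition number $O(L\log N)$.*

*Proof.* Let $b$ be the right-hand side, and view $D$ as a diagonal matrix. Put $F=D^{1/2}SD^{1/2}$, restricted to the support of $D$. It suffices to solve $(\mu I+LF)\chi=D^{1/2}b$ and return $\bar d=(b-LSD^{1/2}\chi)/\mu$. Since $F$ is skew-symmetric, $\sigma_{\min}(\mu I+LF)\ge1$.

We factor $F/4$ through the non-zero entries $(k,k')$ of $F$. The first factor copies $\chi_{k'}$ to entry $(k,k')$ with weight $\sqrt{|S_{kk'}|D_k}/2$. The second adds entry $(k,k')$ into coordinate $k$ with weight $\pm\sqrt{|S_{kk'}|D_{k'}}/2$. By (4.5), the first factor and the transpose of the second are direct sums of column vectors of norm at most $1$.

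Split each such vector recursively into halves, with weights proportional to their norms. This gives $F=4F_m\cdots F_1$ with $m=O(\log N)$, where each $F_i$ has norm at most $1$ and at most two non-zeros per row and column. Consider the system

$$\chi_i-F_i\chi_{i-1}=0\quad(1\le i<m),\qquad (\mu/L)\chi_0+4F_m\chi_{m-1}=D^{1/2}b/L.$$

It is 3-sparse, it has norm $O(1)$, and its solution has $\chi_0=\chi$. For an arbitrary right-hand side of norm $1$, substitution gives $\|\chi_0\|_2=O(L\sqrt m)$ and $\|\chi_i\|_2\le\|\chi_0\|_2+\sqrt m$. So its inverse has norm $O(Lm)$. ∎

### 4.4 Putting the Steps Together

*Proof. [Proof of Theorem 3.1]* At the start of each window, draw sketches for $O(\log N)$ rounds and preprocess them. This costs $\widetilde O(N)$ per step of the window.

In each step, run these rounds in succession, starting from the anchor. Abort if a round exceeds its bounds on time or on the size of its numbers. From the final point $w$, form $w'=w-g(w)$, and accept it if $\|g(w')\|_\infty\le N^{-100}$. If we abort or reject, use the slow method.

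*Accuracy.* An accepted point $z'=e^{w'}$ satisfies

$$\Delta(z',z^\circ)\le\langle g(w'),z'-z^\circ\rangle\le N^{-100}\|z'-z^\circ\|_1.$$

Since $\|z'-z^\circ\|_1^2\le2\Delta(z',z^\circ)(\|z'\|_1+\|z^\circ\|_1)$, we get $\|z'-z^\circ\|_1\le N^{-99}$. So every step is computed to this accuracy, whatever the sketches are.

Conversely, $w'=w^\circ+LS(z^\circ-e^w)$. So the test accepts whenever $\Phi(w)\le2N^{-300}$.

*Reusing the sketches.* The noise in each anchor has width $\zeta^2=N^{-40}$. So the next anchor is within total variation distance $N^{-59}$ of the one formed from the exact $z^\circ$. There are at most $N^{11}$ steps. Therefore, except with probability $N^{-48}$, the run can be coupled with one whose anchors follow the exact process of Section 4.1. Those anchors are independent of all the sketches. Raising the constants $100$ and $300$ makes the exceptional probability any desired inverse polynomial. Lemma 4.1 now gives correctness.

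*Running time.* Call a window *good* if its total movement is at most $\tau/(4Q)$. In a good window, (4.2) shows that Lemma 4.3 applies to every round. So with high probability every step in it is accepted.

By Lemma 4.1, at most $O(Q\ell/\tau)$ windows are not good. The slow method costs $\widetilde O(NQ^3/\tau)=\widetilde O(NL^{826})$ on them, which is $\widetilde O(N/(\epsilon L))$. Apart from this, each of the $\widetilde O(1/(\epsilon L))$ steps takes time $\widetilde O(N)$ and makes $O(\log N)$ of the solver calls in Lemma 4.4. ∎

## 5 Reducing Linear Equations to Packing LPs

**Normalization.** If $\kappa\ge n^{1/\alpha}$, Conjugate Gradient finishes exactly in time $O(n^2)$, which suffices. So assume $\kappa\le\mathrm{poly}(n)$.

Scale $G$ so that its largest entry has magnitude $1$. Then $\||G|\|_2\le3$ and $\sigma_{\min}(G)\ge\mu:=1/\kappa$. We solve systems $Mz^*=c$, where

$$M=\begin{pmatrix}\mu I&G^\top\\-G&\mu I\end{pmatrix},\qquad z^*=(x^*,y^*),\qquad c=(c_1,c_2).$$

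Note that $\sigma_{\min}(M)\ge\mu$. Put $\Gamma=\lceil2^{\sqrt{\log n}}\rceil$.

**Lemma 5.1.** *Given a vector $\pi\ge|z^*|$, we can find $z$ with $\|z-z^*\|_2=O(\|\pi\|_2/\Gamma)$ by solving one packing LP, or one covering LP, with $O(n\Gamma)$ non-zeros to error $\epsilon=1/(\kappa\Gamma^2)$.*

*Proof.* On the box $|z|\le\pi$, consider

$$\Psi(z)=\tfrac\mu2\|z\|_2^2-c_1^\top x+\sum_i\pi_{y,i}\,|\mu y-Gx-c_2|_i ,$$

where $\pi_y$ is the part of $\pi$ that bounds $y^*$. The last sum is at least $-y^{*\top}(\mu y-Gx-c_2)$, with equality at $z^*$. The resulting quadratic lower bound is stationary at $z^*$. Hence $\Psi(z)-\Psi(z^*)\ge\frac\mu2\|z-z^*\|_2^2$.

Up to an additive constant and an error of $\pi_k^2/\Gamma^2$, the function $z_k^2$ equals $\frac{\pi_k}{\Gamma}\sum_{i=-\Gamma}^\Gamma|z_k-i\pi_k/\Gamma|$. On the box, each linear term is also an absolute value plus a constant. Write $z=\pi\xi$. It now suffices to minimize

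$$\sum_t|a_t^\top\xi-b_t|\quad\text{over }|\xi|\le1$$

to additive error $O(\epsilon\|\pi\|_2^2)$. Put $m_t=\|a_t\|_1+|b_t|$. Since $|c|\le|M|\pi$, we have $\sum_tm_t=O(\|\pi\|_2^2)$.

Introduce non-negative variables $\xi^+,\xi^-$ and $s_t$. Abbreviate $\xi=\xi^+-\xi^-$ and $T_t=s_t+|a_t|^\top(\xi^++\xi^-)$. The program

$$\max\sum_tT_t\quad\text{s.t.}\quad T_t\pm(a_t^\top\xi-b_t)\le2m_t,\quad \xi^++\xi^-\le\mathbf 1$$

is a packing LP. Its best value for a given $\xi$ is $\sum_t(2m_t-|a_t^\top\xi-b_t|)$. So relative error $\epsilon$ gives the required additive error.

For a covering LP, reverse both inequalities and minimize $\sum_t(T_t+|a_t|^\top(\xi^++\xi^-))$. Let $\xi'$ be $\xi$ clipped to the box. Then $|\xi-\xi'|\le\xi^++\xi^--\mathbf 1$. So the objective is at least $\sum_t(2m_t+\|a_t\|_1+|a_t^\top\xi'-b_t|)$, and this bound is attained for every $\xi$ in the box. Return $\pi\xi'$. ∎

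We use Nelson's hypercontractive inequality [Nel73]. For standard Gaussian $g$, let $U_\rho f(z)=\mathbb E_g\,f(\rho z+\sqrt{1-\rho^2}\,g)$. Then $\|U_\rho f\|_q\le\|f\|_2$ for $q=1+\rho^{-2}$, where the norms are taken under the standard Gaussian measure.

**Lemma 5.2.** *For $i=O(\sqrt{\log n})$, with probability $1-o(1)$ we can construct a procedure $P_i$ and a vector $\pi_i$ with*

$$\|\pi_i\|_2\le\sqrt n\,O(\log n)^{i+1}/\Gamma^i$$

*such that, for standard Gaussian $z$, we have $|P_i(Mz)-z|\le\pi_i$ with probability at least $1-1/n$. Constructing and running $P_i$ uses Lemma 5.1 at most $O(\log n)^{i+1}$ times.*

*Proof.* Let $P_0$ output $0$, and let $\pi_0=O(\log n)\mathbf 1$.

Given $P_i$, let $P'$ run $P_i$ and then correct the result by applying Lemma 5.1 to the residual, with bound $\pi_i$. For Gaussian $z$, the error $e$ of $P'$ has norm $O(\|\pi_i\|_2/\Gamma)$ with probability at least $1-2/n$.

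Run $P'$ on $O(\log n)$ Gaussian instances that we generate ourselves. Let $\nu_k$ be the largest value of $|e_k|$ observed. With probability $1-\widetilde O(1/n)$, we have $\|\nu\|_2=O(\sqrt{\log n}\,\|\pi_i\|_2/\Gamma)$, and $\Pr[|e_k|>\nu_k]\le0.01$ for every $k$.

Put $\rho=(4\log_2n)^{-1/2}$. On input $Mz$, the procedure $P_{i+1}$ draws $O(\log n)$ Gaussians $g$. It outputs the entrywise median of the vectors

$$\frac1\rho\Big(P'\big(\rho Mz+\sqrt{1-\rho^2}\,Mg\big)-\sqrt{1-\rho^2}\,g\Big).$$

Let $f_k(z)$ be the probability that $P'(Mz)$ errs by more than $\nu_k$ in coordinate $k$. Then $\|f_k\|_2\le0.1$. Given $z$, each trial errs by more than $\nu_k/\rho$ in that coordinate with probability $U_\rho f_k(z)$.

By hypercontractivity and Markov's inequality, $U_\rho f_k(z)\ge0.3$ has probability at most $3^{-q}\le n^{-4}$. Otherwise, the median errs by at most $\nu_k/\rho$ with high probability. Take $\pi_{i+1}=\nu/\rho$. ∎

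*Proof. [Proof of Theorem 3.2]* Choose $i=O(\sqrt{\log n})$ so that $\|\pi_i\|_2\le1/(30n\kappa)$. Under either hypothesis, constructing and running $P_i$ takes time $n^{1+o(1)}\kappa^\alpha$.

Scale $b$ to have norm $1/(n\kappa)$, and put $c=(0,-b)$. Then $\|z^*\|_2\le1/n$. So for standard Gaussian $g$, the vector $z^*+g$ is within total variation distance $1/n$ of a standard Gaussian. Hence, with probability $1-o(1)$, the vector $(x,y)=P_i(c+Mg)-g$ is within $\|b\|_2/30$ of $z^*$.

Since $(\mu^2I+G^\top G)x^*=G^\top b$, we have $\|Gx^*-b\|_2\le\|b\|_2/2$. Therefore $\|Gx-b\|_2\le0.6\|b\|_2$. We can check this inequality and retry on failure. Repeating on the residual $O(\log(1/\epsilon))$ times gives $\mathrm{LE}(\alpha)$. ∎
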